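# Entropies of Belief Functions and the Operator of Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a function of basic assignments on finite frames an *entropy* if it is invariant under injective relabelling, continuous, additive and subadditive. Let $s$ and $t$ be its values at a fair coin and at total ignorance about two outcomes. We prove that the only entropy with $s=t=1$ is the aggregate uncertainty of Harmanec and Klir. This solves the uniqueness problem for that measure, and continuity cannot be omitted. For all $0\le s\le t$ we find the least entropy, and the greatest among those that marginalization does not increase. A nonzero entropy is maximized by composition, for all pairs with a given common marginal, exactly when that marginal is Bayesian. For $0<s<t$, however, we construct a *conditional* entropy whose unique maximizer among the joint extensions of any projective pair is their composition. For other values of $s$ and $t$ this is impossible even for pairs without common variables.

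**Keywords.** Belief function, operator of composition, aggregate uncertainty, subadditivity, maximum entropy, conditional independence.

## 1 Introduction

Compositional models assemble a multidimensional distribution from low-dimensional ones. In probability theory this construction has an exact informational meaning: if two distributions agree on their common variables, their composition is the unique joint extension of greatest Shannon entropy. Conversely, Aczél, Forte and Ng [2] showed that the case without common variables, expressed by additivity and subadditivity, essentially determines Shannon entropy.

Jiroušek, Vejnarová and Daniel [14] carried the operator of composition over to belief functions. They motivate it by the information it retains, but give no measure of that information, and they ask how the operator is related to conditional independence. An independence concept based on it was developed in [13].

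The goal of this paper is to determine which entropy stands behind the operator. As in [2], we require only that an entropy be label-invariant, continuous, additive and subadditive. Belief functions have two natural units of uncertainty, a fair coin and ignorance about two outcomes. Denote their entropies by $s$ and $t$. We prove the following.

- If $s=t=1$, the entropy is the *aggregate uncertainty* $AU$, the greatest Shannon entropy of a probability measure dominating the belief function (Theorem 1). With monotonicity under inclusion added, the analogous result holds for credal sets and their strong product (Theorem 2).
- For all $0\le s\le t$ there is a least entropy, and a greatest one among those that marginalization does not increase. Both have explicit variational formulas (Theorem 3).
- For a nonzero entropy, composition over a given common marginal always yields a maximum entropy extension if and only if that marginal is Bayesian (Theorem 4).
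- For $0<s<t$ there is a conditional entropy for which the composition of any projective pair is the unique maximizing extension. Its conditional mutual information vanishes exactly at compositions (Theorem 5). The condition $0<s<t$ is necessary (Theorem 6).

The measure $AU$ was proposed by Harmanec and Klir [9]. Harmanec [8] proved that it is the *smallest* function satisfying a list of axioms that includes monotonicity under enlargement of focal elements. He left uniqueness open. The question is also treated as open in Klir's monograph [15], and we know of no later solution; see [1, 3] for further axiomatic work. Theorem 1 gives uniqueness without assuming monotonicity.

Other known entropies in our sense are the generalized Hartley measure $GH$ [7], characterized by Ramer [17] with a branching axiom, and the sum $AU+GH$ [16]. For none of the three does equality in subadditivity imply independence. The measure of Jiroušek and Shenoy [11] is not subadditive. Their decomposable entropy [12] obeys a chain rule for Dempster's rule, which underlies a different composition operator [10]. Our coding tools are standard in information theory [4, 5].

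Section 2 fixes notation and Section 3 derives the basic consequences of the axioms. Section 4 contains the uniqueness theorems and the extremal entropies. Section 5 treats composition and compositional models.

## 2 Notation

Frames $\mathbf X,\mathbf Y,\mathbf Z$ are finite nonempty sets. Logarithms are binary. We write $S$ for Shannon entropy and $I$ for Shannon mutual information.

A *basic assignment* $m$ on $\mathbf X$ is the distribution of a random nonempty set $\Gamma\subseteq\mathbf X$. Its *focal elements* are the sets of positive mass. An assignment is *Bayesian* if these are singletons, and we then identify it with a probability measure. The point mass at $x$ is $\delta_x$. The *vacuous* assignment $v_n$ has a whole $n$-point frame as its only focal element.

We use three constructions.

- For a map $f$ between frames, $f(m)$ is the distribution of $f(\Gamma)$. Projections give the marginals.
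- The product $m_1\otimes m_2$ is the distribution of $\Gamma_1\times\Gamma_2$ for independent $\Gamma_1,\Gamma_2$.
- For a probability $p$ on $\mathbf U$ and assignments $m_u$ on $\mathbf X$, the *labelled sum* $\bigoplus_u p_um_u$ gives mass $p_um_u(A)$ to $\{u\}\times A$.

A *selection* of $\Gamma$ is a random point $\xi$, jointly distributed with $\Gamma$, such that $\xi\in\Gamma$. The distributions of selections are exactly the probability measures dominating the belief function [6]. Thus
$$AU(m)=\max_{\xi\in\Gamma}S(\xi),\qquad GH(m)=\mathbb E\log|\Gamma| .$$

Assignments $m_1$ on $\mathbf X\times\mathbf Z$ and $m_2$ on $\mathbf Y\times\mathbf Z$ are *projective* if they have the same marginal $m_0$ on $\mathbf Z$. A *joint extension* is an assignment on $\mathbf X\times\mathbf Y\times\mathbf Z$ with marginals $m_1$ and $m_2$. Put
$$A\bowtie B=\{(x,y,z):(x,z)\in A,\ (y,z)\in B\}.$$

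**Definition 1** ([14], projective case). The *composition* $m_1\triangleright m_2$ gives mass
$$\frac{m_1(A)\,m_2(B)}{m_0(D)}$$
to $A\bowtie B$ whenever $A$ and $B$ are focal elements with the same projection $D$ to $\mathbf Z$. All other sets have mass zero.

The composition is a joint extension. When $\mathbf Z$ has one point, it is the product.

**Definition 2.** An *entropy* is a real function $H$, defined for all basic assignments on all frames, such that:

- **(E1)** $H(f(m))=H(m)$ for injective $f$;
- **(E2)** $H$ is continuous on each frame;
- **(E3)** $H(m_1\otimes m_2)=H(m_1)+H(m_2)$;
- **(E4)** $H(m)\le H(m_1)+H(m_2)$ for every $m$ on $\mathbf X\times\mathbf Y$ with marginals $m_1,m_2$.

Its *constants* are $s=H(\tfrac12,\tfrac12)$ and $t=H(v_2)$.

Condition (E1) combines the usual symmetry and expansibility. The following further condition is assumed only where stated:

- **(E5)** $H(f(m))\le H(m)$ for every map $f$.

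Given (E1), it says that marginalization does not increase $H$.

We shall mostly use (E1) and (E4) in the following form. If the map $(f_1,\dots,f_k)$ is injective, then
$$H(m)\le\sum_{i=1}^k H(f_i(m)).\tag{1}$$

## 3 Basic properties of entropies

In what follows, $H$ is an entropy with constants $s,t$.

**Lemma 1.**

(i) $H(\delta_x)=0$ and $H\ge0$.

(ii) $H(p)=sS(p)$ for Bayesian $p$.

(iii) $H(v_n)=t\log n$, and $H(m)\le t\log|\mathbf X|$ for every $m$ on $\mathbf X$.

In particular, $0\le s\le t$.

*Proof.* ad (i) The first claim follows from (E1) and (E3). Taking $f_1=f_2=\mathrm{id}$ in (1) gives $H(m)\le2H(m)$.

ad (ii) By the theorem of [2], a symmetric, expansible, additive and subadditive function of finite probability distributions is a nonnegative linear combination of Shannon entropy and the logarithm of the support size. Continuity excludes the second term.

ad (iii) Let $m$ be defined on the integers modulo $n$. The maps $(x,i)\mapsto x+i$ and $(x,i)\mapsto i$ are jointly injective, and each sends $m\otimes v_n$ to $v_n$. Hence $H(m)+H(v_n)\le2H(v_n)$, that is, $H(m)\le H(v_n)$.

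In particular, $H(v_n)$ is nondecreasing in $n$. Also $H(v_{kn})=H(v_k)+H(v_n)$. Comparing powers of $n$ with powers of $2$ gives $H(v_n)=t\log n$. ∎

The next lemma shows that branching, often postulated separately, follows from the axioms.

**Lemma 2.**
$$H\Big(\bigoplus_u p_um_u\Big)=sS(p)+\sum_up_uH(m_u).$$

*Proof.* Denote the labelled sum by $M$. We may assume that all $p_u>0$. Add a new point $*$ to $\mathbf X$. We use that $H$ is continuous and bounded on each fixed frame.

*Upper bound.* For a point $((u_1,x_1),\dots,(u_n,x_n))$, let $f$ be its sequence of labels. For each $u$ and $1\le j\le n$, let $f_{u,j}$ be the $x$-coordinate at the $j$-th occurrence of $u$, or $*$ if there is no such occurrence. These maps are jointly injective. We have $f(M^{\otimes n})=p^{\otimes n}$ and
$$f_{u,j}(M^{\otimes n})=\pi_{u,j}m_u+(1-\pi_{u,j})\delta_*,\qquad \pi_{u,j}=\Pr(\mathrm{Bin}(n,p_u)\ge j).$$
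For each $\varepsilon>0$, the law of large numbers gives $\pi_{u,j}\to1$ uniformly for $j\le n(p_u-\varepsilon)$, and $\pi_{u,j}\to0$ uniformly for $j\ge n(p_u+\varepsilon)$. Therefore (1) yields
$$nH(M)\le nsS(p)+n\sum_up_uH(m_u)+o(n).$$

*Lower bound.* Put $n_u=\lfloor np_u\rfloor$ and consider
$$M_n=p^{\otimes n}\otimes\bigotimes_um_u^{\otimes n_u}.$$
A point of its frame consists of labels $u_1,\dots,u_n$ and points $x_{u,j}$ for $j\le n_u$. Put $x_{u,j}=*$ for $j>n_u$, and define two families of maps.

- Let $g_i=(u_i,x_{u_i,j})$, where $j$ counts the occurrences of $u_i$ among $u_1,\dots,u_i$.
- For $j\le n_u$, let $g_{u,j}=x_{u,j}$ if $u$ occurs fewer than $j$ times altogether, and $g_{u,j}=*$ otherwise.

These maps are jointly injective. By the law of large numbers, $g_i(M_n)\to M$ uniformly for $i\le(1-\varepsilon)n$, and $g_{u,j}(M_n)\to\delta_*$ uniformly for $j\le n(p_u-\varepsilon)$. Only $O(\varepsilon n)$ maps remain, and $\varepsilon$ is arbitrary. So (1) gives
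$$nsS(p)+\sum_un_uH(m_u)\le nH(M)+o(n).$$
Divide both bounds by $n$ and pass to the limit. ∎

We record two consequences. The marginals of a labelled sum are $p$ and $\sum_up_um_u$. By (E4), every entropy is therefore concave:
$$H\Big(\sum_up_um_u\Big)\ge\sum_up_uH(m_u).\tag{2}$$
An assignment with pairwise disjoint focal elements is a relabelling of a labelled sum of assignments with one focal element each. For such an assignment,
$$H(m)=sS(\Gamma)+t\,\mathbb E\log|\Gamma|.\tag{3}$$

To see that all constants $0\le s\le t$ occur, define
$$L_{s,t}(m)=\max_{\xi\in\Gamma}\big[sS(\xi)+(t-s)S(\xi\mid\Gamma)\big].$$
Notice that $L_{1,1}=AU$ and $L_{0,1}=GH$.

**Lemma 3.** For $0\le s\le t$, the function $L_{s,t}$ is an entropy with constants $s,t$ and satisfies (E5). Moreover, $L_{s,t}(m)\le L_{s,t}(m')$ whenever the corresponding random sets can be coupled so that $\Gamma\subseteq\Gamma'$.

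*Proof.* The constants and (E1) are immediate. A selection is specified by a probability measure on each nonempty subset of the frame. These specifications form a compact set independent of $m$, and the maximized expression is jointly continuous. This gives (E2).

Let $\Gamma\subseteq\mathbf X\times\mathbf Y$ have projections $\Gamma_1,\Gamma_2$. For any selection $(\xi,\eta)$,
$$S(\xi,\eta)\le S(\xi)+S(\eta),\qquad S(\xi,\eta\mid\Gamma)\le S(\xi\mid\Gamma_1)+S(\eta\mid\Gamma_2).\tag{4}$$
This proves (E4). For a product, independent optimal selections give equality, which proves (E3).

For (E5), choose an optimal selection $\eta$ of $f(\Gamma)$, conditionally independent of $\Gamma$ given $f(\Gamma)$. Lift it to $\xi\in\Gamma$ with $f(\xi)=\eta$. Then $S(\xi)\ge S(\eta)$ and $S(\xi\mid\Gamma)\ge S(\eta\mid f(\Gamma))$.

Finally, let $\Gamma\subseteq\Gamma'$. Choose an optimal selection $\xi$ of $\Gamma$, conditionally independent of $\Gamma'$ given $\Gamma$. It is also a selection of $\Gamma'$, and $S(\xi\mid\Gamma')\ge S(\xi\mid\Gamma,\Gamma')=S(\xi\mid\Gamma)$. ∎

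## 4 Uniqueness and extremal entropies

We first bound every entropy from above by compressing a high power of an assignment.

**Lemma 4.** $H\le t\,AU$.

*Proof.* By (E1), we may take $\mathbf X$ to be the union of the focal elements of $m$. Let $q$ have greatest Shannon entropy among the distributions of selections. Some selection has a strictly positive distribution, and $-x\log x$ has infinite slope at zero. Hence $q$ is strictly positive.

Differentiating $S$ at $q$ in the direction of any other selection distribution $P$ gives
$$\sum_xP(x)\log\frac1{q(x)}\le S(q).\tag{5}$$
Apply this to a selection that always picks a point of least $q$-probability:
$$\mathbb E\max_{x\in\Gamma}\log\frac1{q(x)}\le S(q).$$
Fix $\varepsilon>0$ and put
$$T=\Big\{x\in\mathbf X^n:\sum_i\log\frac1{q(x_i)}\le n(S(q)+\varepsilon)\Big\}.$$
Then $|T|\le2^{n(S(q)+\varepsilon)}$. For independent copies of $\Gamma$, the law of large numbers gives
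$$\Pr(\Gamma_1\times\dots\times\Gamma_n\subseteq T)\to1.$$

Let $f:\mathbf X^n\to T$ be any map that fixes $T$ pointwise. Put $g_i(x)=*$ for $x\in T$, and $g_i(x)=x_i$ otherwise. Then $(f,g_1,\dots,g_n)$ is injective. The assignments $g_i(m^{\otimes n})$ are defined on the fixed frame $\mathbf X\cup\{*\}$ and tend to $\delta_*$ uniformly in $i$. By (1), Lemma 1 and continuity,
$$nH(m)\le t\log|T|+o(n)\le nt(AU(m)+\varepsilon)+o(n).$$
Divide by $n$, then let $n\to\infty$ and $\varepsilon\to0$. ∎

For the lower bound, we represent an assignment as a marginal of one with disjoint focal elements.

**Lemma 5.** Let $J$ be a finite random variable, let $A_j\subseteq\mathbf X$ be nonempty sets, and let $\xi$ be a random point with $\xi\in A_J$. If $m$ is the distribution of $A_J$, then
$$H(m)\ge sS(J)+t\big[S(\xi\mid J)-S(J\mid\xi)\big].$$

*Proof.* Let $\mathbf J$ be the support of $J$. Put $w_j(x)=\Pr(J=j\mid\xi=x)$, with value zero when $\Pr(\xi=x)=0$. Put $w_j=\sum_xw_j(x)>0$.

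Take a set $\mathbf R$ of $R$ points, disjoint from $\mathbf J$. For each $x$, choose pairwise disjoint sets $R_{j,x}\subseteq\mathbf R$ of sizes $\lfloor Rw_j(x)\rfloor$. Define
$$C_j=(A_j\times\{j\})\cup\bigcup_x(\{x\}\times R_{j,x})\ \subseteq\ \mathbf X\times(\mathbf J\cup\mathbf R).$$
These sets are pairwise disjoint, $C_j$ projects onto $A_j$, and $|C_j|/R\to w_j$ as $R\to\infty$. Apply (3), (E4) and Lemma 1 to the distribution of $C_J$:
$$sS(J)+t\,\mathbb E\log|C_J|\le H(m)+t\log(R+|\mathbf J|).$$
In the limit, $H(m)\ge sS(J)+t\,\mathbb E\log w_J$. By Jensen's inequality,
$$\log w_j\ge\sum_{x:\Pr(x\mid j)>0}\Pr(x\mid j)\log\frac{\Pr(j\mid x)}{\Pr(x\mid j)}.$$
The average of the right-hand side over $j$ is $S(\xi\mid J)-S(J\mid\xi)$. ∎

**Theorem 1.** An entropy with $s=t$ equals $t\,AU$. In particular, $AU$ is the only function satisfying (E1)–(E4) that takes the value $1$ both at a fair coin and at $v_2$.

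*Proof.* Apply Lemma 5 with $J=\Gamma$ and a selection $\xi$ of greatest entropy. Since $S(J)+S(\xi\mid J)-S(J\mid\xi)=S(\xi)$, we get $H\ge t\,AU$. Lemma 4 gives the opposite inequality. By Lemma 3, $AU$ has the required properties. ∎

**Example 1.** Continuity cannot be omitted. Join two points when they lie in a common focal element. Replace each focal element of $m$ by the connected component containing it, and call the result $\bar m$.

Components of a product are products of components. A component of a joint assignment projects into a component of each marginal. By Lemma 3, $m\mapsto AU(\bar m)$ therefore satisfies (E1), (E3) and (E4), with $s=t=1$. For $m(\{0\})=0.9$ and $m(\{0,1\})=0.1$ its value is $1$, whereas $AU(m)<1$. ♦

The compression argument also applies to *credal sets*, that is, nonempty closed convex sets of probability measures. Their *strong product* is the convex hull of the products of their members.

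**Theorem 2.** Let $H$ be a real function of all credal sets on finite frames. Suppose it satisfies (E1)–(E4), with the Hausdorff metric and the strong product, is nondecreasing under inclusion, and has $s=t=1$. Then $H(K)=\max_{P\in K}S(P)$.

*Proof.* As in Lemma 1(ii), $H(\{P\})=S(P)$, so monotonicity gives the lower bound.

The value at the full simplex on $n$ points is nondecreasing in $n$ and additive under multiplication of sizes. It therefore equals $\log n$. By monotonicity, $H(K)\le\log|\mathbf X|$ for every $K$ on $\mathbf X$.

Discard the points that are null under every member of $K$, and let $q$ maximize $S$ on $K$. As before, $q$ is strictly positive and (5) holds for all $P\in K$. By Chebyshev's inequality, the set $T$ of Lemma 4 has probability tending to $1$, uniformly over products of members of $K$ and their mixtures. Thus the images of the $n$-th strong power of $K$ under the maps $g_i$ tend uniformly to $\{\delta_*\}$. The last inequality of that proof now gives $H(K)\le S(q)$. ∎

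We return to basic assignments and arbitrary constants. For a finite random variable $U$ jointly distributed with $\Gamma$, let $AU(\Gamma\mid U)$ be the average of $AU$ over the conditional distributions of $\Gamma$. Equivalently, it is the maximum of $S(\xi\mid U)$ over selections jointly distributed with $(\Gamma,U)$. Define
$$G_{s,t}(m)=\min_U\big[sI(U;\Gamma)+t\,AU(\Gamma\mid U)\big].$$

**Theorem 3.** Let $0\le s\le t$.

(i) $L_{s,t}$ is the least entropy with constants $s,t$.

(ii) $G_{s,t}$ is the greatest entropy with constants $s,t$ that satisfies (E5).

*Proof.* ad (i) Let $\xi$ be a selection of $\Gamma$, and regard its conditional distribution as a channel with input $\Gamma$. Fix $0<\rho<I(\Gamma;\xi)$, or put $\rho=0$ if this information is zero.

Draw a codebook $\mathcal C$ of $\lceil2^{n\rho}\rceil$ words of length $n$, whose letters are independent copies of $\Gamma$. Send a uniformly chosen word, with index $J$, through the channel. Call the output $\xi^n$. By Shannon's random coding theorem, the decoding error averaged over codebooks tends to zero [4, Section 7.7]. Fano's inequality then gives $S(J\mid\xi^n,\mathcal C)=o(n)$.

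Let $A_j$ be the Cartesian product of the letters of the $j$-th word. Let $m_{\mathcal C}$ be the distribution of $A_J$ for a fixed codebook. Then $\xi^n\in A_J$, and the average of $m_{\mathcal C}$ is $m^{\otimes n}$. By (2) and Lemma 5,
$$nH(m)\ge\mathbb E\,H(m_{\mathcal C})\ge sn\rho+tnS(\xi\mid\Gamma)-o(n).$$
Letting $n\to\infty$ and $\rho\to I(\Gamma;\xi)$, we obtain
$$H(m)\ge sI(\Gamma;\xi)+tS(\xi\mid\Gamma)=sS(\xi)+(t-s)S(\xi\mid\Gamma).$$
Together with Lemma 3, this proves (i).

ad (ii) We first check that $G=G_{s,t}$ is an entropy satisfying (E5). Write $S(m)=S(\Gamma)$. Then $G$ is $sS$ plus the lower convex envelope of $t\,AU-sS$ on the simplex of assignments. By Carathéodory's theorem and compactness, the minimum is attained and the envelope is lower semicontinuous. A finite convex function on a simplex is also upper semicontinuous [18, Theorem 10.2]. This gives (E2).

Condition (E1) and $G(v_2)=t$ are clear. For Bayesian $m$, the minimized expression is $sI(U;\Gamma)+tS(\Gamma\mid U)\ge sS(\Gamma)$, with equality at $U=\Gamma$. Condition (E5) holds because replacing $\Gamma$ by $f(\Gamma)$ increases neither term.

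For (E4), let $\Gamma$ have projections $\Gamma_1,\Gamma_2$. Generate optimal variables $U_1$ from $\Gamma_1$ and $U_2$ from $\Gamma_2$, using independent randomizations. Then
$$I(U_1,U_2;\Gamma)\le I(U_1;\Gamma_1)+I(U_2;\Gamma_2).$$
Subadditivity and concavity of $AU$ give
$$AU(\Gamma\mid U_1,U_2)\le AU(\Gamma_1\mid U_1)+AU(\Gamma_2\mid U_2).$$
These two inequalities prove (E4).

For (E3), let $\Gamma_1,\Gamma_2$ be independent and let $U$ be arbitrary. Then
$$I(U;\Gamma_1,\Gamma_2)=I(U;\Gamma_1)+I(U,\Gamma_1;\Gamma_2).$$
Generate $\xi\in\Gamma_1$ from $(U,\Gamma_1)$ so as to maximize $S(\xi\mid U)$. With independent randomization, generate $\eta\in\Gamma_2$ from $(U,\Gamma_1,\Gamma_2)$ so as to maximize $S(\eta\mid U,\Gamma_1)$. Since $S(\eta\mid\xi,U)\ge S(\eta\mid U,\Gamma_1)$,
$$AU(\Gamma_1\times\Gamma_2\mid U)\ge AU(\Gamma_1\mid U)+AU(\Gamma_2\mid U,\Gamma_1).$$
Hence $G(m_1\otimes m_2)\ge G(m_1)+G(m_2)$. With (E4), this proves (E3).

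Now let $H$ satisfy (E5). Fix $U$ and $\rho>I(U;\Gamma)$, and take independent copies $\Gamma_1,\dots,\Gamma_n$ of $\Gamma$. The covering argument of rate distortion theory [4, Section 10.6] provides a function $J=(U_1,\dots,U_n)$ of these copies with two properties. It takes at most $\lceil2^{n\rho}\rceil$ values. Also, the empirical distribution of the pairs $(\Gamma_i,U_i)$ converges in probability to the distribution of $(\Gamma,U)$.

Regard $m^{\otimes n}$ as a marginal of the labelled sum of its conditional distributions given $J$. Let $\tau$ be an independent uniform index in $\{1,\dots,n\}$. By (E5), Lemmas 2 and 4, and the subadditivity and concavity of $AU$,
$$\begin{aligned}
nH(m)&\le sS(J)+t\,AU(\Gamma_1\times\dots\times\Gamma_n\mid J)\\
&\le sS(J)+t\sum_iAU(\Gamma_i\mid J)\\
&\le s(n\rho+1)+tn\,AU(\Gamma_\tau\mid U_\tau).
\end{aligned}$$
The last conditional value tends to $AU(\Gamma\mid U)$. Letting $n\to\infty$ and $\rho\to I(U;\Gamma)$, and minimizing over $U$, proves $H\le G$. ∎

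**Corollary 1.** $GH$ is the only entropy with $s=0$ and $t=1$ that satisfies (E5).

*Proof.* The choice $U=\Gamma$ gives $G_{0,1}\le GH=L_{0,1}$. ∎

**Example 2.** Condition (E5) is needed here. Let $N(m)$ be the maximum of $S(\xi\mid\xi')$ over all pairs of selections of the same $\Gamma$. Conditional Shannon entropy is subadditive, and additive for independent pairs. The argument of Lemma 3 therefore shows that $N$ is an entropy with $s=0$ and $t=1$.

Let $\Gamma=\{0,i\}$, with $i$ uniform on $\{1,2,3\}$. Taking $\xi=i$ and $\xi'=0$ gives $N(m)\ge\log3>1=GH(m)$. ♦

## 5 Compositional models

By definition, every entropy is maximized by composition when there are no common variables. The next theorem determines how far this extends.

**Theorem 4.** Let $H$ be a nonzero entropy and $m_0$ an assignment on $\mathbf Z$. The following are equivalent:

(a) $m_0$ is Bayesian;

(b) for every projective pair $m_1,m_2$ with common marginal $m_0$, the composition maximizes $H$ among their joint extensions.

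In this case $H(m_1\triangleright m_2)=H(m_1)+H(m_2)-H(m_0)$.

*Proof.* Let $m_0=p$ be Bayesian. Every joint extension is then a labelled sum $\bigoplus_zp_zm_z$. The two marginals of each $m_z$ with $p_z>0$ are determined by $m_1$ and $m_2$. The composition is the case in which every such $m_z$ is a product. Lemma 2, (E3) and (E4) give (b) and the formula.

Conversely, let $m_0$ have a focal element $D$ of size $d\ge2$, and fix $z\in D$. Let $\mathbf X$ consist of $1,2,3$ and a separate point $x_E$ for each other focal element $E$. Let $m_1$ give mass $m_0(E)$ to $\{x_E\}\times E$, and mass $m_0(D)/2$ to each of
$$A_1=\{1\}\times D,\qquad A_2=(\{2\}\times D)\cup\{(3,z)\}.$$
Let $m_2$ be a copy of $m_1$ on $\mathbf Y\times\mathbf Z$, with corresponding sets $B_1,B_2$.

The focal elements of $m_1\triangleright m_2$ are pairwise disjoint. Among them, the four sets $C_{ij}=A_i\bowtie B_j$ have equal masses, and
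$$|C_{11}|=d,\qquad|C_{12}|=|C_{21}|=d+1,\qquad|C_{22}|=d+3.$$
Add $\varepsilon$ to the masses of $C_{11},C_{22}$ and subtract it from those of $C_{12},C_{21}$. This preserves both marginals. By (3), it changes $H$ by
$$t\varepsilon\log\frac{d(d+3)}{(d+1)^2}+O(\varepsilon^2).$$
We have $t>0$ by Lemma 1, and $d(d+3)>(d+1)^2$. The change is therefore positive for small $\varepsilon>0$, so (b) fails. ∎

**Example 3.** No nonzero entropy is strongly subadditive. Take $d=2$ above, and let $C_{22}$ be the only focal element. It has five points. Its projections to $\mathbf X\times\mathbf Z$ and $\mathbf Y\times\mathbf Z$ have three points each, and its projection to $\mathbf Z$ has two. Strong subadditivity would require $t\log5+t\log2\le2t\log3$, which is false. ♦

Theorem 4 shows that a conditional entropy maximized by every composition cannot be the difference of two values of a nonzero entropy. We shall define one directly. The construction rests on the equality case of subadditivity for $L_{s,t}$.

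**Lemma 6.** Let $0<s<t$. Suppose that $m$ on $\mathbf X\times\mathbf Y$ has marginals $m_1,m_2$ and
$$L_{s,t}(m)=L_{s,t}(m_1)+L_{s,t}(m_2).$$
Then every focal element of $m$ is the product of its projections. Moreover, for the focal elements $A$ of $m_1$ and $B$ of $m_2$ there are probability measures $P_A,Q_B$, with supports exactly $A,B$, such that
$$\sum_{A,B}\big[m(A\times B)-m_1(A)m_2(B)\big]\,P_A\otimes Q_B=0.\tag{6}$$

*Proof.* Take an optimal selection $(\xi,\eta)$ of $\Gamma$. Both inequalities in (4) must be equalities, and $\xi,\eta$ must be optimal for $\Gamma_1,\Gamma_2$. Let $P_A$ and $Q_B$ be their conditional distributions given $\Gamma_1=A$ and $\Gamma_2=B$, respectively.

The support of each $P_A$ is all of $A$. To see this, mix every $P_A$ with weight $\varepsilon$ of the uniform distribution on $A$. By concavity, each entropy involved loses at most $O(\varepsilon)$. If some $P_A$ misses a point, its entropy gains an amount of order $\varepsilon\log(1/\varepsilon)$. As $t>s$, this contradicts optimality. The same argument applies to $Q_B$.

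The second equality in (4) says that, given $\Gamma$, the pair $(\xi,\eta)$ has distribution $P_{\Gamma_1}\otimes Q_{\Gamma_2}$. Its support must lie in $\Gamma$, so $\Gamma=\Gamma_1\times\Gamma_2$. The first equality says that $\xi$ and $\eta$ are independent, which is (6). ∎

Equation (6) implies independence of $\Gamma_1$ and $\Gamma_2$ if the families $(P_A)$ and $(Q_B)$ are each linearly independent. We achieve this by passing to products of sections.

Fix $0<s<t$. Choose numbers $0<s_r<t_r$, for $r=1,2,\dots$, such that
$$\sum_rs_r=s,\qquad\sum_rrt_r=t.$$
For instance, take $s_r=\varepsilon2^{-r}$ and $t_r=2s_r$ for $r\ge2$, with $\varepsilon$ small, and solve for $s_1,t_1$.

**Definition 3.** Let $m$ on $\mathbf X\times\mathbf Z$ have marginal $m_0$ on $\mathbf Z$, and write $\Gamma_z=\{x:(x,z)\in\Gamma\}$. For a focal element $D$ of $m_0$ and $\mathbf z=(z_1,\dots,z_r)\in D^r$, let $m_{D,\mathbf z}$ be the distribution of
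$$\Gamma_{z_1}\times\dots\times\Gamma_{z_r}\subseteq\mathbf X^r,$$
given that $\Gamma$ projects onto $D$. The *conditional entropy* of $m$ is
$$F(\mathbf X\mid\mathbf Z)=\sum_{r\ge1}\sum_D\frac{m_0(D)}{|D|^r}\sum_{\mathbf z\in D^r}L_{s_r,t_r}(m_{D,\mathbf z}).$$
When $\mathbf Z$ has one point, we write $F(\mathbf X)$. On larger frames these symbols refer to the appropriate marginals.

The $r$-th term lies between $0$ and $rt_r\log|\mathbf X|$, so the series converges uniformly.

**Theorem 5.** For $0<s<t$, the following hold.

(i) The unconditional function $F$ is an entropy with constants $s,t$ and satisfies (E5).

(ii) If $m_0$ is Bayesian, then $F(\mathbf X\mid\mathbf Z)=F(\mathbf X\times\mathbf Z)-F(\mathbf Z)$. In particular, for Bayesian $m$ it is $s$ times the conditional Shannon entropy.

(iii) $F(\mathbf X\mid\mathbf Z)\le F(\mathbf X)$, with equality if $m$ is a product.

(iv) For every $m$ on $\mathbf X\times\mathbf Y\times\mathbf Z$, with marginals $m_1$ on $\mathbf X\times\mathbf Z$ and $m_2$ on $\mathbf Y\times\mathbf Z$,
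$$F(\mathbf X\times\mathbf Y\mid\mathbf Z)\le F(\mathbf X\mid\mathbf Z)+F(\mathbf Y\mid\mathbf Z),$$
with equality if and only if $m=m_1\triangleright m_2$.

Consequently, the composition of any projective pair is its unique joint extension maximizing $F(\mathbf X\times\mathbf Y\mid\mathbf Z)$.

*Proof.* ad (i) The $r$-th term is $L_{s_r,t_r}$ evaluated at the Cartesian power $\Gamma^r$ of a single random set. Taking this power commutes with images and products, up to reordering coordinates. By Lemma 3, the term is an entropy satisfying (E5), with constants $s_r$ and $rt_r$. Now sum over $r$.

ad (ii) If $m=\bigoplus_zp_zm_z$, Definition 3 gives $F(\mathbf X\mid\mathbf Z)=\sum_zp_zF(m_z)$. Apply Lemma 2.

ad (iii) Each product of sections is contained in the $r$-th power of the projection of $\Gamma$ to $\mathbf X$. Use the monotonicity in Lemma 3, followed by (2). If $m$ is a product, every nonempty section equals that projection, whose distribution does not depend on $D$.

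ad (iv) Let $\Gamma',\Gamma''$ be the projections of $\Gamma$ to $\mathbf X\times\mathbf Z$ and $\mathbf Y\times\mathbf Z$. Condition on $D$ and fix $\mathbf z\in D^r$. The set $\prod_i\Gamma_{z_i}\subseteq\mathbf X^r\times\mathbf Y^r$ has projections $\prod_i\Gamma'_{z_i}$ and $\prod_i\Gamma''_{z_i}$. Thus the inequality holds term by term, by Lemma 3.

By Definition 1, $m=m_1\triangleright m_2$ means precisely that, conditionally on each $D$:

- **(α)** $\Gamma_z=\Gamma'_z\times\Gamma''_z$ for all $z\in D$;
- **(β)** $\Gamma'$ and $\Gamma''$ are independent.

If these hold, every $m_{D,\mathbf z}$ is the product of its marginals, and equality follows.

Conversely, equality in (iv) forces equality in every term. Fix $D$ and choose a tuple $\mathbf z$ in which each point of $D$ occurs $\max(|\mathbf X|,|\mathbf Y|)$ times. Apply Lemma 6 to $m_{D,\mathbf z}$. Its first assertion gives (α).

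For $A\subseteq\mathbf X\times\mathbf Z$ with projection $D$, put $\widehat A=\prod_iA_{z_i}$. By the choice of $\mathbf z$, there is a point $x_A\in\widehat A$ whose coordinates at the occurrences of each $z$ list all of $A_z$. For any other set $A'$ with projection $D$,
$$x_A\in\widehat{A'}\quad\Longrightarrow\quad A\subseteq A'.$$
It follows that measures with supports $\widehat A$, one for each $A$, are linearly independent. Indeed, in a nontrivial linear relation, choose an inclusion-maximal $A$ with nonzero coefficient. Evaluation at $x_A$ leaves exactly one nonzero term.

The same holds on $\mathbf Y^r$. Tensor products of two linearly independent families are linearly independent, so all coefficients in (6) vanish. Since $\widehat A$ determines $A$, this is (β).

The final assertion follows because the right-hand side of (iv) depends only on $m_1$ and $m_2$. ∎

The restriction on the constants is necessary even without conditioning.

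**Theorem 6.** An entropy with constants $s,t$, for which equality in (E4) holds only for products, exists if and only if $0<s<t$.

*Proof.* Existence is Theorem 5. By Lemma 1, the remaining cases are $s=0$ and $s=t$. If $s=0$, equality holds for every Bayesian joint assignment. If $s=t$, the entropy is $L_{t,t}$ by Theorem 1.

We show that no $L_{s,t}$ has the required property. Let $\mathbf X=\mathbf Y=\{0,1\}^2$. Choose $k\in\{1,2\}$ and $a,b\in\{0,1\}$ independently and uniformly, and put
$$\Gamma=\{x:x_k=a\}\times\{y:y_k=b\}.$$
The two projections are dependent, since each determines $k$. A uniform selection from $\Gamma$ is uniform on all sixteen points, so it maximizes both terms of $L_{s,t}$. The value of $L_{s,t}$ is therefore $2s+2t$, while its value at each marginal is $s+t$. ∎

**Remark.** The same example gives equality for $AU$, $GH$ and their sum. It also shows that $F\ne L_{s,t}$. Hence, among entropies satisfying (E5), the constants determine the entropy exactly when $s=0$ or $s=t$.

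Finally, consider a multidimensional frame $\prod_{i\in V}\mathbf X_i$ and index sets $K_1,\dots,K_n$ covering $V$. Put $V_j=K_1\cup\dots\cup K_j$, and write $m^{\downarrow K}$ for the marginal on the variables in $K$. For pairwise disjoint index sets define the conditional mutual information
$$I_F(A;B\mid C)=F(A\mid C)+F(B\mid C)-F(A\cup B\mid C).$$

**Corollary 2.** With $F$ as in Theorem 5, every assignment $m$ satisfies
$$\sum_{j=2}^nI_F\big(V_{j-1}\setminus K_j\,;\ K_j\setminus V_{j-1}\ \big|\ K_j\cap V_{j-1}\big)\ge0.$$
Equality holds if and only if $m=m^{\downarrow K_1}\triangleright\dots\triangleright m^{\downarrow K_n}$, with the operator of [14] applied from left to right.

*Proof.* By Theorem 5, the $j$-th term is nonnegative and vanishes exactly when
$$m^{\downarrow V_j}=m^{\downarrow V_{j-1}}\triangleright m^{\downarrow K_j}.$$
These equations imply the stated representation by induction. Conversely, composition retains its first argument as a marginal [14, Lemma 1(ii)]. If the representation holds, the composition of its first $j$ factors is therefore $m^{\downarrow V_j}$, and all the equations follow. ∎

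## 6 Conclusions

For label-invariant, continuous, additive and subadditive measures, much depends on how ignorance is weighed against chance. If binary ignorance and a fair coin both count as one bit, the measure must be the aggregate uncertainty, and it cannot recognize independence. If chance has positive weight and ignorance has any greater weight, there is an entropy that does recognize independence. Its conditional version characterizes the composition of projective assignments by a maximum principle and gives a numerical criterion for compositional models.

Two problems remain open. For $0<s<t$, Theorem 3 identifies the extremal entropies but does not describe all those between them. The other problem is computational. On fixed frames, the terms with $r\le|\mathbf Z|\max(|\mathbf X|,|\mathbf Y|)$ suffice for Theorem 5(iv), and each is computed by concave maximization. These maximizations take place on large product frames, and we do not know whether a cheaper conditional entropy has the same properties.
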